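# Efficient high dimensional alpha tests under common and firm-specific heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Feng, Wang and Wang (2024) obtained a joint normal–Gumbel limit for spatial-sign tests of alpha in linear factor pricing models. Their errors may be heavy-tailed only through a scale shared by all assets, and the firm-specific shocks must be sub-exponential. We construct sum-type and max-type statistics with the same joint limit when neither the common scale nor the firm-specific shocks have a moment of any positive order. Each asset may have its own unknown error density. The admissible dimension grows from $\log N=o(T^{1/10})$ to $\log N=o(T^{1/2})$, and the polynomial restriction on $N$ in the earlier theorem is removed. We also show that the sharp sparse and dense detection boundaries are set by Fisher information. The new tests attain both, up to a factor that can be chosen arbitrarily close to one. Under firm-specific shocks of infinite variance, sums of spatial signs lose a power of $N$.

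## 1 Introduction

A linear factor pricing model is adequate when the intercepts, or alphas, in the regressions of excess returns on the factors all vanish. The test of Gibbons, Ross and Shanken (1989) needs fewer assets $N$ than dates $T$. For larger $N$, Pesaran and Yamagata (2024) use a sum of squared $t$-ratios, which suits dense alternatives. Fan, Liao and Yao (2015) and Feng et al. (2022) add components aimed at sparse alternatives, and Zhao, Ma and Feng (2026) use intermediate norms. All of these start from least squares.

Spatial signs are the usual remedy for heavy tails. Liu, Feng and Ma (2023) and Zhao, Chen and Zi (2022) give sum-type tests. Zhao, Feng, Wang and Wang (2024), hereafter ZFWW, treat errors $v_t\Gamma W_t$, where $Ev_t^2<\infty$ and $W_t$ has independent symmetric sub-exponential components. They obtain a Gumbel limit for a max-type statistic when $\log N=o(T^{1/5})$. They obtain its asymptotic independence from the sum-type statistic when $\log N=o(T^{1/10})$ and $N^2=O\{T^2\operatorname{tr}(R^2)\}$, where $R$ is the error correlation matrix.

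Later spatial-sign work keeps the firm-specific part light-tailed. Zhao and Wang (2026) allow time-varying loadings, with sub-exponential $v_t$ and $W_t$. In the location problem, Yan et al. (2025) gain power by inverse norm weights, and Zhao, Zhang and Feng (2026) allow elliptical laws whose radius has no positive moment. Marginal ranks (Zhang and Feng, 2024) resist outliers in single coordinates, but they use a fixed score and do not exploit a common scale.

A spatial sign rescales all assets by one number. It therefore removes a market-wide burst of volatility but not a jump in one stock. We deal with both by estimating the common scale from the cross-section and each asset's score function from its own series. This is done within blocks of dates, so that the block estimates are independent and exactly symmetric given the factors and scales. No estimation bias can then accumulate over assets.

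Several ingredients are classical. Adaptation to a symmetric density is due to Stone (1975) and Bickel (1982), and our score estimator follows Cox (1985) and Newey (1988). Hodgson, Linton and Vorkink (2002) used adaptation to test the CAPM with fixed $N$. Inference from block estimates appears in Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017), and their robust aggregation in Minsker (2019). For exact tests based on sign symmetry, see Gungor and Luger (2013) and Halkiewicz (2026).

The paper makes three contributions.

1. We prove the Gumbel limit and the asymptotic independence for $\log N=o(T^{1/2})$, with no positive moment of the errors.
2. We show that the tests use the Fisher information of each asset, although the densities and the volatility path are unknown.
3. We prove matching lower bounds, which hold even for tests that are given the densities and the volatility path.

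Section 2 develops the max-type test and Section 3 the combination test. Section 4 treats optimality and Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_F$ for the Frobenius norm. Let $[x]_K=\max\{-K,\min(x,K)\}$ and $U(x)=x/\|x\|$, with $0/0=0$. The variable $\zeta$ is standard normal, with distribution function $\Phi$ and upper $\gamma$-quantile $z_\gamma$. Let $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$. Limits are taken as $N,T\to\infty$. The constants $c,C>0$ may change from line to line.

## 2 Efficient max-type test procedure

We test $H_0:\alpha=0$ in the model
$$
Y_{it}=\alpha_i+\beta_i^\top f_t+v_t\xi_{it},\qquad i\le N,\ t\le T. \tag{1}
$$
The factors $f_t\in\mathbb R^p$ are observed and $p$ is fixed. The scale $v_t>0$ and the shocks $\xi_t=(\xi_{1t},\dots,\xi_{Nt})^\top$ are not observed. ZFWW take $\xi_t=\Gamma W_t$.

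Without factors, the statistics of ZFWW are built, to leading order, from the sum of spatial signs. The next result shows why a different construction is needed.

**Proposition 2.1.** *Suppose there are no factors, $v_t=1$, and the $\xi_{it}$ are i.i.d. Student variables with $\nu<2$ degrees of freedom. Let $\bar U(\alpha)=\sqrt{N/T}\sum_tU(\alpha+\xi_t)$. Each coordinate of $\bar U(0)$ has variance one, and*
$$
E\|\bar U(\alpha)-\bar U(0)\|\le CN^{1/2-1/\nu}\sqrt T\,\|\alpha\|.
$$

With Cauchy shocks, a single alpha must thus be of order $\sqrt{N/T}$ to move $\bar U$ by one standard deviation. The test below detects alphas of order $\sqrt{\log N/T}$.

Divide the dates into $m=\lfloor T/n\rfloor$ consecutive blocks of length $n$. Put $L=\lceil\log n\rceil$, $z_t=(1,f_t^\top)^\top$ and $\theta_i=(\alpha_i,\beta_i^\top)^\top$. Let $\phi=(\phi_1,\dots,\phi_L)^\top$ be the first $L$ odd Hermite functions, and fix $K>0$. In block $g$, carry out the following steps, with sums over the dates of that block.

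**(i) Initial fit.** Let $\tilde\theta_i$ minimize $\sum_t\chi\{(Y_{it}-\theta^\top z_t)/\|z_t\|\}$, where $\chi(x)=\sqrt{1+x^2}$. Put $r_{it}=Y_{it}-\tilde\theta_i^\top z_t$.

**(ii) Common scale.** Let $F_t$ be the empirical distribution function of $\log|r_{1t}|,\dots,\log|r_{Nt}|$, and let
$$
\ell_t=2\int_{1/4}^{3/4}[F_t^{-1}(u)]_L\,du .
$$
Put $x_t=e^{-\ell_t}z_t$, $e_{it}=e^{-\ell_t}r_{it}$ and $w_t=1\{\|z_t\|\le L\}\min\{1,(\log L-|\ell_t|)_+\}$.

**(iii) Score.** Put
$$
P_i=\frac1n\sum_tw_t\phi(e_{it})\phi(e_{it})^\top,\qquad q_i=\frac1n\sum_tw_t\phi'(e_{it}),\qquad c_i=(P_i+I/L)^{-1}q_i .
$$
Let $\hat\psi_i=c_i^\top\phi$ and $\hat J_i=q_i^\top c_i+1/L$.

**(iv) Update.** With $\hat\Omega=n^{-1}\sum_tw_tx_tx_t^\top+I/L$, let
$$
\hat\theta_i=\tilde\theta_i+(n\hat J_i\hat\Omega)^{-1}\sum_tw_tx_t\hat\psi_i(e_{it}).
$$
Let $\hat\alpha_{gi}$ be its first coordinate, and put $\hat s_{gi}^2=(\hat\Omega^{-1})_{11}/(n\hat J_i)$.

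The block contributes the vector $Z_g$ with coordinates $Z_{gi}=[\hat\alpha_{gi}/\hat s_{gi}]_K$. If its $z_t$ do not span $\mathbb R^{p+1}$, set $Z_g=0$. The max-type statistic is
$$
T_M=M^2-2\log N+\log\log N,\qquad M=\max_{i\le N}\frac{|\sum_gZ_{gi}|}{(\sum_gZ_{gi}^2)^{1/2}}.
$$

Call a sequence of $N\times N$ matrices *sparse* if, for some $\delta_N=o(1/\log N)$, all but $o(N)$ rows have at most $N^{o(1)}$ entries of modulus at least $\delta_N$. Let $\rho_{ij}$ be the maximal correlation of $\xi_{it}$ and $\xi_{jt}$, that is, the supremum of the correlation between a function of one and a function of the other. We use the following conditions, with $\delta>0$ fixed.

**(A1)** The path $(f_t,v_t)_{t\ge1}$ is stationary and ergodic, and its law does not depend on $N$ or $T$. The matrix $\Omega=E(z_tz_t^\top/v_t^2)$ is finite and positive definite. Put $\iota=1/(\Omega^{-1})_{11}$.

**(A2)** The $\xi_t$ are i.i.d. and independent of the path, and $-\xi_t$ has the same law as $\xi_t$. The variable $\xi_{it}$ has a density $h_i$, and all $\sqrt{h_i}$ lie in a fixed compact subset of the Sobolev space $H^1(\mathbb R)$. Put $\psi_i=-h_i'/h_i$ and $J_i=E\psi_i(\xi_{it})^2$.

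**(A3)** The block length satisfies $n\to\infty$ and $n=(N\wedge T)^{o(1)}$. For some $1\le\Lambda\le N^{1-\delta}$, all $a\in\mathbb R^N$ and all measurable $\varphi_i:\mathbb R^n\to[-1,1]$,
$$
\Big\|\sum_ia_i\{\varphi_i(\xi_{i1},\dots,\xi_{in})-E\varphi_i(\xi_{i1},\dots,\xi_{in})\}\Big\|_{L^4}\le\sqrt\Lambda\,\|a\|.
$$

**(A4)** For some $\varrho<1$, $|\operatorname{corr}\{\psi_i(\xi_{it}),\psi_j(\xi_{jt})\}|\le\varrho$ whenever $i\ne j$. In addition, either $\Lambda=N^{o(1)}$ or $(\rho_{ij})$ is sparse.

**Remark 2.1.** Condition (A1) allows $v_t$ to be serially dependent and to depend on the factors. Condition (A2) is a uniform version of finite Fisher information. It holds for any finite collection of such densities, for example normal, Laplace and Cauchy, with scales bounded away from zero and infinity. Condition (A3) is a nonlinear version of a bound on $\|R\|$. Its inequality holds in the following cases, whatever the tails.

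- If $\xi_t$ has a Gaussian copula with matrix $R$, one may take $\Lambda=C\|R\|$. Here $\rho_{ij}=|R_{ij}|$ by Gebelein's theorem.
- If $\xi_t=\Gamma W_t$, where $W_t$ has independent components and each column of $\Gamma$ has at most $d$ nonzero entries, one may take $\Lambda=Cd$.

Indeed, nonnegative functions $H_i$ of the separate assets' series satisfy $E\prod_iH_i\le\prod_i\|H_i\|_{L^r}$. This holds with $r=\|R\|$ in the first case (Chen, Dafnis and Paouris, 2015) and with $r=d$ in the second (Finner, 1992). By Hoeffding's lemma, the sum in (A3) is then sub-Gaussian with variance proxy $r\|a\|^2$.

**Theorem 1.** *Under $H_0$, (A1)–(A4) and $\log N=o(\sqrt m)$, we have $P(T_M\le y)\to G(y)$ for every $y$.*

Since $n$ may diverge arbitrarily slowly, every sequence with $\log N=o(T^{1/2})$ is covered. The $p$-value is $p_M=1-G(T_M)$.

To describe power, put
$$
\mu_i=\sqrt{T\iota J_i}\,\alpha_i,\qquad a_K=P(|\zeta|<K),\qquad s_K^2=E[\zeta]_K^2,\qquad e_K=a_K^2/s_K^2 .
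$$
The constant $e_K$ is the efficiency retained after clipping. It does not depend on the model and tends to one as $K\to\infty$. Already $e_3>0.999$.

**Theorem 2.** *Assume (A1)–(A3) and $\log N=o(m)$. If $e_K\|\mu\|_\infty^2\ge(2+\epsilon)\log N$ for a fixed $\epsilon>0$, then $P\{M^2\ge(2+\epsilon/2)\log N\}\to1$. In particular, $p_M\to0$ in probability.*

Unlike Theorem 2 of ZFWW, this has an explicit constant and needs no upper bound on $\|\alpha\|$. The construction also admits a finite-sample calibration.

**Proposition 2.2.** *Suppose only that, given the factors, the law of the errors is unchanged when those of any one block are multiplied by $-1$. For a statistic $S$, let $p^*$ be the fraction of $\sigma\in\{\pm1\}^m$ with $S(\sigma_1Z_1,\dots,\sigma_mZ_m)\ge S(Z_1,\dots,Z_m)$. Under $H_0$, $P(p^*\le\gamma)\le\gamma$ for all $N$ and $T$. For $S=M$ we always have $p^*\le2Ne^{-M^2/2}$, so this test is also consistent under the conditions of Theorem 2.*

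## 3 Robust combination test

For dense alternatives we use
$$
T_S=\frac{Q}{\sqrt{2\hat\tau}},\qquad Q=\frac1m\sum_{g\ne h}Z_g^\top Z_h,\qquad\hat\tau=\frac1{m^2}\sum_{g\ne h}(Z_g^\top Z_h)^2,
$$
with $p_S=1-\Phi(T_S)$. We add one condition.

**(A5)** $\Lambda\le(N\wedge T)^{1/2-\delta}$.

**Theorem 3.** *Under $H_0$, (A1)–(A5) and $\log N=o(\sqrt m)$,*
$$
P(T_S\le x,\ T_M\le y)\to\Phi(x)G(y)\qquad\text{for all }x,y .
$$

Hence $\frac12\cot(\pi p_S)+\frac12\cot(\pi p_M)$ is asymptotically standard Cauchy, and the combination test of Liu and Xie (2020) has asymptotically exact size.

**Remark 3.1.** Consider normal scale mixtures, such as the multivariate $t$, with a fixed law for the path and bounded asset scales. For these errors, (C1)–(C4) of ZFWW imply (A1)–(A4) when $n$ grows slowly. Their (C5)–(C6) give $\|R\|=O(N^r)$ for some $r<1/4$ and $T\ge N^{1/2-o(1)}$, which imply (A5). For non-Gaussian $W_t$ the two sets of conditions are not nested. ZFWW allow discrete components and more general $\Gamma$, while we allow infinite variances and asset-specific laws. Proposition 2.2 applies in both settings.

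Let $\tau_0=\sum_{i,j}\rho_{ij}^2$. This equals $\operatorname{tr}(R^2)$ for a Gaussian copula and $N$ for independent shocks.

**Theorem 4.** *Assume (A1)–(A3) and (A5). If $\|\mu\|_\infty^2=o(m)$, then*
$$
P(T_S>z_\gamma)\ge\Phi\Big(-z_\gamma+\frac{e_K\|\mu\|^2}{\sqrt{2\tau_0}}\Big)-o(1).
$$
*Under $H_0$ the left side tends to $\gamma$. No upper bound on $N$ is required.*

## 4 Optimality

**Theorem 5.** *Assume (A1) and (A2). Let the $\xi_{it}$ be i.i.d. with a fixed positive density $h$ whose score $\psi=-h'/h$ has a bounded Lipschitz derivative. Consider any tests of asymptotic level $\gamma$. They may use $h$ and $v_1,\dots,v_T$.*

*(a) If $\log N=o(T)$ and $0<\epsilon<2$, there are parameters with one nonzero alpha and $\|\mu\|_\infty^2=(2-\epsilon)\log N$ at which the power is at most $\gamma+o(1)$.*

*(b) For each $b>0$, there are parameters with all $|\mu_i|$ equal and $\|\mu\|^2=b\sqrt{2N}$ at which the power is at most $\Phi(b-z_\gamma)+o(1)$.*

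The normal, logistic and all Student densities satisfy the assumption. Since $e_K\to1$, Theorems 2 and 4 show that both bounds are sharp. In particular, the detection boundary for a single mispriced asset is
$$
|\alpha_i|=\Big(\frac{2\log N}{T\iota J_i}\Big)^{1/2}.
$$

One test attains both bounds up to the factor $e_K$. Following the power enhancement idea of Fan, Liao and Yao (2015), reject when $T_S>z_\gamma$ or $M^2>2\log N$. By inequality (7) below, the second event has null probability $O\{(\log N)^{-1/2}\}$.

There is a gain even within the model of ZFWW. Let $v_t$ be independent of $f_t$, and put $\omega=\min_\beta E(1-\beta^\top f_t)^2$ and $\sigma_i^2=\operatorname{var}(\xi_{it})$. The drift of their sum-type test corresponds to information $\omega(Ev_t^{-1})^2/\sigma_i^2$ per date, whereas $\iota J_i=\omega E(v_t^{-2})J_i$. The ratio of the second to the first is
$$
\frac{E(v_t^{-2})}{(Ev_t^{-1})^2}\times\sigma_i^2J_i .
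$$
Both factors are at least one. The second equals one only for normal shocks, and it equals two for Laplace or $t_3$ shocks. Weighted least squares does not recover this factor even when it is given the true $v_t$.

## 5 Conclusion

The joint normal–Gumbel limit behind double robust alpha testing does not require light-tailed firm-specific shocks. Blockwise adaptive estimates give this limit without positive moments for $\log N=o(T^{1/2})$, and they come arbitrarily close to the Fisher information boundaries.

The results have limits. Symmetry is used throughout, and the lower bounds concern independent shocks. The procedure is not exactly invariant to rescaling individual assets. The tuning sequences were chosen for the proofs, and we have not studied finite-sample power.

## Appendix A Proofs of all theorems

Unless stated otherwise, probabilities are conditional on the path $(f_t,v_t)$, so the blocks are independent. We use the standard bound
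$$
\sup_x(1+|x|)\{\|\phi(x)\|+\|\phi'(x)\|+\|\phi''(x)\|\}\le L^C. \tag{2}
$$

Let $Z^0_{gi}=[(\hat\alpha_{gi}-\alpha_i)/\hat s_{gi}]_K$. Let $\bar\ell_t$ be the nonrandom number obtained by using $EF_t$ in place of $F_t$ in step (ii). Let $\bar Z_g$ be $Z_g^0$ computed with $\bar\ell$ in place of $\ell$. Both vectors are zero in a block whose $z_t$ do not span. Put $\lambda=4n^2\Lambda$.

**Lemma 1.** *The quantities $\hat\alpha_{gi}-\alpha_i$ and $\hat s_{gi}$ do not depend on $\theta_1,\dots,\theta_N$. The first is odd and the second is even in the errors of the block. For large $n$, we have $1/\hat s_{gi}\le\sqrt nL^C$ and*
$$
\big\|\,\|Z_g^0-\bar Z_g\|_\infty\big\|_{L^4}\le n\sqrt{\Lambda/N},\qquad \|a^\top Z_g^0\|_{L^4}\vee\|a^\top\bar Z_g\|_{L^4}\le\sqrt\lambda\,\|a\|. \tag{3}
$$

*Proof.* The loss $\chi$ is even and strictly convex, so $\tilde\theta_i-\theta_i$ and $r_{it}$ are odd functions of the errors of asset $i$ alone. Hence $\ell_t$, $P_i$, $q_i$ and $\hat\Omega$ are even in the errors of the block. This gives the first two claims.

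The $L^1$ distance between quantile functions equals that between distribution functions. Therefore $|\ell_t-\bar\ell_t|\le2\int_{-L}^L|F_t-EF_t|$. By (A3),
$$
\big\|\,\|\ell-\bar\ell\|_\infty\big\|_{L^4}\le4Ln^{1/4}\sqrt{\Lambda/N}. \tag{4}
$$

With the residuals held fixed, write
$$
(\hat\alpha_{gi}-\alpha_i)/\hat s_{gi}=\sqrt n\,\mathcal A_i(\ell)\{\tilde\alpha_i-\alpha_i+\mathcal B_i(\ell)\},\qquad\mathcal A_i^2=\hat J_i/(\hat\Omega^{-1})_{11}.
$$
By (2), the cutoff $w_t$ and the ridge terms, the functions $\mathcal A_i$, $1/\mathcal A_i$ and $\mathcal B_i$ are bounded by $L^C$ and are $L^C$-Lipschitz for $\|\cdot\|_\infty$. Where clipping is inactive, the expression in braces has modulus at most $K/(\sqrt n\mathcal A_i)$. Thus $Z^0_{gi}$ is $\sqrt nL^C$-Lipschitz in $\ell$, and (4) gives the first bound in (3).

Finally, $\bar Z_{gi}$ is an odd function of the errors of asset $i$ alone, and it is bounded by $K$. So (A3) gives $\|a^\top\bar Z_g\|_{L^4}\le K\sqrt\Lambda\|a\|$. Combining this with the first bound completes the proof. ∎

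**Lemma 2.** *Assume (A1)–(A3). For almost every path, uniformly in $i$,*
$$
\frac{\hat\alpha_{1i}-\alpha_i}{\hat s_{1i}}=u_i+o_p(1),\qquad n\iota J_i\hat s_{1i}^2=1+o_p(1),
$$
*where $u_i=\{\iota/(nJ_i)\}^{1/2}\sum_{t\le n}(\Omega^{-1}z_t)_1v_t^{-1}\psi_i(\xi_{it})$. Uniformly in $i$ and $j$, the pair $(u_i,u_j)$ is asymptotically normal with unit variances and correlation $\operatorname{corr}\{\psi_i(\xi_{it}),\psi_j(\xi_{jt})\}$.*

*Proof.* By compactness, the $h_i$ are uniformly bounded and tight, and $c\le J_i\le C$. Fix a path on which the ergodic theorem holds for the countably many averages used below. By (4) and the Lipschitz bounds on $\mathcal A_i$ and $\mathcal B_i$, we may use $\bar\ell$ in place of $\ell$. Then $w_t$ and $x_t$ are nonrandom.

*Step 1: the initial fit.* Put $\Delta_i=\tilde\theta_i-\theta_i$. The gradient of the loss at $\theta_i$ is a sum of $n$ independent centered vectors of norm at most one. On the unit ball around $\theta_i$, the Hessian is at least
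$$
\sum_t\chi''(v_t|\xi_{it}|+1)\,z_tz_t^\top/\|z_t\|^2 .
$$
The matrix $E(1\{v_t\le k\}z_tz_t^\top/\|z_t\|^2)$ is positive definite for large $k$. By tightness, the displayed matrix therefore has mean at least $2cnI$. By Chebyshev's inequality it is at least $cnI$ with probability $1-O(1/n)$. On that event, convexity bounds $\|\Delta_i\|$ by the norm of the gradient divided by $cn$, provided this ratio is below one. Hence, with $\eta=n^{-1/4}$ and $n$ large,
$$
\Delta_i=O_p(n^{-1/2}),\qquad\max_iP(L\|\Delta_i\|>\eta)\le\eta .
$$

*Step 2: the common scale.* Let $H(x)=N^{-1}\sum_iP(|\xi_{it}|\le x)$. Then $c\le H^{-1}\le C$ on $[1/8,7/8]$. If $\|z_t\|\le L$, Step 1 gives, for $u\in[1/4,3/4]$,
$$
v_tH^{-1}(u-\eta)-\eta\le\exp\{(EF_t)^{-1}(u)\}\le v_tH^{-1}(u+\eta)+\eta .
$$
If $v_t\notin[L^{-2},L^2]$, this forces $|\bar\ell_t|\ge\log L$, and so $w_t=0$. Otherwise it gives
$$
\bar\ell_t=\log(\kappa v_t)+O(L^2\eta),\qquad\log\kappa=2\int_{1/4}^{3/4}\log H^{-1}(u)\,du=O(1).
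$$

Replacing $(v_t,\xi_{it})$ by $(\kappa v_t,\xi_{it}/\kappa)$ changes neither $u_i$ nor $\iota J_i$, and it preserves the compactness in (A2). We may thus take $\kappa=1$. Whenever $w_t>0$, we then have
$$
e_{it}=\sigma_t\xi_{it}-x_t^\top\Delta_i,\qquad x_t=\sigma_tz_t/v_t,\qquad\|x_t\|\le L^2,
$$
with nonrandom $\sigma_t=1+O(L^2\eta)$. For fixed $k$ and large $n$, $w_t=1$ on every date with $\|z_t\|+v_t+1/v_t\le k$. The ergodic theorem now gives
$$
\bar w:=\frac1n\sum_tw_t\to1,\qquad\frac1n\sum_t(1-w_t)\frac{\|z_t\|^2}{v_t^2}\to0,\qquad\hat\Omega-\Omega\to0. \tag{5}
$$

*Step 3: the score.* Write $\|\cdot\|_i$ for the norm of $L^2(h_i)$. For a finitely supported coefficient vector $a$,
$$
\|a^\top\phi-\psi_i\|_i=\|a^\top\phi\sqrt{h_i}+2(\sqrt{h_i})'\|_{L^2(\mathbb R)},
$$
which is continuous in $\sqrt{h_i}\in H^1$. For any bounded even density $h$, the odd Hermite functions span a dense subspace of the odd part of $L^2(h)$. By compactness, for each $\epsilon>0$ there is a finite set of vectors $a$ such that every $\psi_i$ is within $\epsilon$ of some $a^\top\phi$. In particular, the variables $\psi_i(\xi_{it})^2$ are uniformly integrable.

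By (2), Steps 1–2 and Chebyshev's inequality,
$$
P_i=\bar w\,E\phi(\xi_{it})\phi(\xi_{it})^\top+O_p(n^{-1/5}),\qquad q_i=\bar w\,E\phi'(\xi_{it})+O_p(n^{-1/5}).
$$
Also $\|c_i\|\le L^C$, and $c_i=\bar c_i+O_p(n^{-1/6})$, where the nonrandom $\bar c_i$ is computed from these leading terms.

The vector $c_i$ minimizes $a^\top(P_i+I/L)a-2q_i^\top a$, and the minimum is $-q_i^\top c_i$. Integration by parts gives $E\phi'(\xi_{it})=E\phi(\xi_{it})\psi_i(\xi_{it})$. So, uniformly over $\|a\|\le L^C$, the criterion equals
$$
\bar w\{\|a^\top\phi-\psi_i\|_i^2-J_i\}+\|a\|^2/L+o_p(1).
$$
Comparing $c_i$ with the finite set above gives $\hat J_i=J_i+o_p(1)$ and $\|\hat\psi_i-\psi_i\|_i=o_p(1)$. Hence the nonrandom function $\bar\psi_i=\bar c_i^\top\phi$ satisfies $\|\bar\psi_i-\psi_i\|_i\to0$.

*Step 4: the update.* Taylor's formula gives
$$
\frac1{\sqrt n}\sum_tw_tx_t\hat\psi_i(e_{it})=\frac1{\sqrt n}\sum_tw_tx_t\hat\psi_i(\sigma_t\xi_{it})-\Big\{\frac1n\sum_tw_tx_tx_t^\top\hat\psi_i'(\sigma_t\xi_{it})\Big\}\sqrt n\Delta_i+O_p(L^Cn^{-1/2}).
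$$
We have $E\bar\psi_i'(\xi_{it})=E\bar\psi_i(\xi_{it})\psi_i(\xi_{it})=J_i+o(1)$. By (2), (5) and Chebyshev's inequality, the matrix in braces is therefore $J_i\Omega+o_p(1)$.

Each sum $n^{-1/2}\sum_tw_tx_t\phi_l(\sigma_t\xi_{it})$ has independent terms, centered by symmetry, and has $L^2$ norm at most $L^C$. We may thus replace $\hat\psi_i$ by $\bar\psi_i$ in the first term on the right. The result differs from $n^{-1/2}\sum_tz_tv_t^{-1}\psi_i(\xi_{it})$ by a sum of independent centered terms. By (5), their total variance is at most
$$
\frac Cn\sum_t\frac{\|z_t\|^2}{v_t^2}\{(1-w_t)^2+o(1)\}=o(1).
$$
Consequently,
$$
\sqrt n(\hat\theta_i-\theta_i)=(J_i\Omega)^{-1}n^{-1/2}\sum_tz_tv_t^{-1}\psi_i(\xi_{it})+o_p(1),
$$
and both expansions follow. The normal limit follows from Lindeberg's theorem, the uniform integrability in Step 3, and $\max_{t\le n}\|z_t\|^2/v_t^2=o(n)$. ∎

Put $\Sigma=m^{-1}\sum_g\operatorname{cov}(Z_g^0)$, $\tau=\operatorname{tr}(\Sigma^2)$ and $D_g=Z_g-Z_g^0$. Let $d(x)=\int_0^xP(|\zeta+s|<K)\,ds$, so that $d(x)\sim a_Kx$ as $x\to0$.

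**Lemma 3.** *Assume (A1)–(A3). Every subsequence has a further subsequence along which the following hold for almost every path.*

*(a) $\max_i|\Sigma_{ii}-s_K^2|\to0$. In particular, $\tau\ge cN$.*

*(b) Under (A4), $\Sigma$ is sparse and $\max_{i\ne j}|\Sigma_{ij}|\le s_K^2\varrho+o(1)$.*

*(c) Under (A5), $\tau\le\{1+o(1)\}s_K^4\tau_0$.*

*(d) Uniformly in $i$ and $\alpha$, $|m^{-1}\sum_gED_{gi}|\ge\{1-o(1)\}\,d\{\min(1,|\mu_i|/\sqrt m)\}$.*

*Proof.* Consider the conditional law of
$$
\big((\hat\alpha_{gi}-\alpha_i)/\hat s_{gi},\ (\hat\alpha_{gj}-\alpha_j)/\hat s_{gj},\ n\iota J_i\hat s_{gi}^2\big).
$$
Let $\epsilon_g$ be the maximum over $i,j$ of its Prokhorov distance from the approximating law in Lemma 2. Set $\epsilon_g=1$ if the $z_t$ of the block do not span. By stationarity, the $\epsilon_g$ have a common unconditional law, and $\epsilon_1\to0$ almost surely. So $m^{-1}\sum_g\epsilon_g\to0$ in mean, and almost surely along a further subsequence. The approximation therefore holds uniformly over all but $o(m)$ blocks. Since $|Z^0_{gi}|\le K$, this proves (a). Gebelein's theorem then gives the bound in (b).

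Let $\bar\Sigma=m^{-1}\sum_g\operatorname{cov}(\bar Z_g)$. Maximal correlation is unchanged on passing to $n$ independent copies of a pair (Witsenhausen, 1975). Hence $|\bar\Sigma_{ij}|\le\rho_{ij}(\bar\Sigma_{ii}\bar\Sigma_{jj})^{1/2}$. By (3),
$$
\max_{i,j}|\Sigma_{ij}-\bar\Sigma_{ij}|\le Cn\sqrt{\Lambda/N}=o(1/\log N).
$$
So $\Sigma$ is sparse if $(\rho_{ij})$ is. If instead $\Lambda=N^{o(1)}$, sparsity follows from $\sum_j\Sigma_{ij}^2\le\lambda^2$.

For (c), let $r=Z_g^0-\bar Z_g$. By (3), $E\|r\|^2\le\lambda$ and $\|E\bar Z_gr^\top\|_F^2\le\|\operatorname{cov}(\bar Z_g)\|\,E\|r\|^2\le\lambda^2$. Thus $\|\Sigma-\bar\Sigma\|_F\le3\lambda=o(\sqrt N)$. The bound on $\bar\Sigma_{ij}$ now gives (c).

For (d), take $\alpha_i>0$ by symmetry. Then
$$
D_{gi}=\int_0^{\alpha_i/\hat s_{gi}}1\{|(\hat\alpha_{gi}-\alpha_i)/\hat s_{gi}+s|<K\}\,ds\ge0 .
$$
In all but $o(m)$ blocks, the upper limit is $\{1+o_p(1)\}\mu_i/\sqrt m$, and the integrand has mean $P(|\zeta+s|<K)+o(1)$ uniformly over $s\in[0,1]$. Taking expectations gives (d). ∎

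By dominated convergence, it suffices to prove Theorems 1–4 conditionally on a path for which Lemma 3 holds.

### A.1 Proofs of Propositions 2.1 and 2.2

In Proposition 2.1, the variance is one by symmetry and exchangeability. Next, $\|U(\alpha+\xi_t)-U(\xi_t)\|\le2\|\alpha\|/\|\xi_t\|_\infty$. The probability $P(\|\xi_t\|_\infty\le x)$ is at most $\exp(-cNx^{-\nu})$ for $x\ge1$, and at most $Cx^2e^{-cN}$ for $x\le1$. Integrating against $x^{-2}dx$ gives $E\|\xi_t\|_\infty^{-1}\le CN^{-1/\nu}$, which proves the bound.

In Proposition 2.2, the invariance part of Lemma 1 uses none of (A1)–(A5). It shows that the null law of $(Z_1,\dots,Z_m)$ is invariant under sign changes. At most a fraction $\gamma$ of the sign vectors in any orbit give $p^*\le\gamma$, which proves validity. The bound for $M$ follows from Hoeffding's inequality and a union bound. ∎

### A.2 Proofs of Theorems 1 and 3

Here $Z_g=Z_g^0$ is symmetric. Put
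$$
X_i=(m\Sigma_{ii})^{-1/2}\sum_gZ_{gi},\qquad V_i^2=(m\Sigma_{ii})^{-1}\sum_gZ_{gi}^2 .
$$
Fix $y$, and define $t>0$ by $t^2=2\log N-\log\log N+y$. Then
$$
Nt^{-1}e^{-t^2/2}=O(1),\qquad t^4/m\to0. \tag{6}
$$

*Step 1: removing the self-normalization.* Pinelis (1994) proved that, for independent random signs $\sigma_g$ and a unit vector $a$,
$$
P\Big(\Big|\sum_ga_g\sigma_g\Big|\ge x\Big)\le CP(|\zeta|\ge x)\le Cx^{-1}e^{-x^2/2},\qquad x>0. \tag{7}
$$
We have $V_i\le C$ and $V_i^{-2}\ge2-V_i^2$. Conditioning on the $|Z_{gi}|$ therefore gives
$$
P(|X_i|>x\mid V_i)\le Cx^{-1}e^{-x^2/2}e^{x^2(V_i^2-1)/2}.
$$
By Hoeffding's lemma, $Ee^{s(V_i^2-1)}\le e^{Cs^2/m}$. With (6), this yields
$$
\sum_iP(|X_i|>t-s/t)\le Ce^s\qquad(s\ge0). \tag{8}
$$
For $s>3t^2/4$, (8) holds simply because $e^s\ge N$.

Let $E_i=\{|V_i^2-1|>\epsilon/t^2\}$. Then $\max_iP(E_i)\le Ct^4/(m\epsilon^2)\to0$. The same conditional bounds and the Cauchy–Schwarz inequality give
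$$
\sum_iP\{E_i,\ |X_i|>t\min(1,V_i)\}\to0 .
$$
So, with probability tending to one, if either of $M^2$ and $\|X\|_\infty^2$ exceeds $t^2$, the other exceeds $t^2-\epsilon$. Since $G$ is continuous, we may replace $M$ by $\|X\|_\infty$.

*Step 2: smoothing.* Fix $A\ge2$ and put $\epsilon=A^{-1/2}$. Define
$$
\Psi(x)=e^{-\mathcal H(x)},\qquad\mathcal H(x)=\sum_i\{e^{At(x_i-t)}+e^{At(-x_i-t)}\}.
$$
If $\|x\|_\infty>t+\epsilon/t$, then $\Psi(x)\le\exp(-e^{\sqrt A})$. Also $1-\Psi\le\mathcal H$. Cutting the range of $|X_i|$ into intervals of length $1/t$ and using (8), we get
$$
E\big[1-\Psi(X);\ \|X\|_\infty\le t-\epsilon/t\big]\le C\sum_{j\ge0}e^{-A(\epsilon+j)}e^{\epsilon+j+1}\le Ce^{-\sqrt A}.
$$

Let $Z_g^*$ be independent centered Gaussian vectors with the covariances of the $Z_g$, and define $X^*$ and $Q^*$ from them. The same bounds hold for $X^*$.

Theorem 2 of Feng et al. (2024) concerns a centered Gaussian vector with unit variances and a sparse correlation matrix whose off-diagonal entries are bounded away from $\pm1$. It states that the largest squared coordinate, centered by $2\log N-\log\log N$, has limit $G$. By Lemma 3(a) and (b), it applies to $X^*$.

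We will show that
$$
E\{\varphi(Q/\sqrt{2\tau})\Psi(X)\}-E\varphi(\zeta)\,E\Psi(X^*)\to0 \tag{9}
$$
for every $y$, every $A$ and every $\varphi:\mathbb R\to[0,1]$ with four bounded derivatives. Since $(t\pm\epsilon/t)^2=t^2\pm2\epsilon+o(1)$, letting $A\to\infty$ afterwards gives the joint limit for $Q/\sqrt{2\tau}$ and $T_M$. Theorem 1 needs only the case $\varphi\equiv1$.

*Step 3: Gaussian replacement.* We use Lindeberg's method, with a stability argument as in Chernozhukov, Chetverikov and Kato (2013). Replace $Z_g$ by $Z_g^*$ one block at a time. Let $S_0$ and $X^0$ be the values of $Q/\sqrt{2\tau}$ and $X$ when block $g$ is set to zero. Let $W$ and $\mathbf w$ be their increments when $Z_g$ or $Z_g^*$ is inserted. Both increments are linear in the inserted vector.

Expand $s\mapsto\varphi(S_0+sW)\Psi(X^0+s\mathbf w)$ at $s=0$. The terms of orders one and three have mean zero by symmetry. Those of orders zero and two have the same mean for both choices.

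Let $\pi_i(x)$ be the share of coordinate $i$ in $\mathcal H(x)$, and put $\bar\nu^4=\sum_i\pi_i(X^0+s\mathbf w)\mathbf w_i^4$. For $j\le4$, the $j$th derivative of $\mathcal H(X^0+s\mathbf w)$ is at most $(At\bar\nu)^j\mathcal H$ in modulus. Since $\mathcal H^ke^{-\mathcal H}$ is bounded, that of $\Psi$ is at most $C(At\bar\nu)^j$. Moreover, $\pi_i(X^0+s\mathbf w)\le e^{2At\|\mathbf w\|_\infty}\pi_i(X^0)$ for $s\in[0,1]$. The Taylor remainder is therefore at most
$$
CW^4+C(At)^4e^{2At\|\mathbf w\|_\infty}\sum_i\pi_i(X^0)\mathbf w_i^4 .
$$

The coordinates of $\mathbf w$ are either bounded by $C/\sqrt m$ or Gaussian with variance at most $C/m$. In both cases,
$$
Ee^{4At\|\mathbf w\|_\infty}\le\exp\{CAt\sqrt{\log N/m}+CA^2t^2/m\}=O(1).
$$
As $\mathbf w$ is independent of $X^0$, the second part of the remainder has mean $O(t^4/m^2)$.

The sum of the other blocks, divided by $\sqrt m$, has a Euclidean norm with fourth moment $O(N^2)$. So (3) gives $EW^4\le C\lambda^2N^2/(m^2\tau^2)\le C\lambda^2/m^2$.

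The total replacement error is $O\{(t^4+\lambda^2)/m\}$, which tends to zero by (6) and (A5). When $\varphi\equiv1$, the term $\lambda^2$ is absent. This proves Theorem 1.

*Step 4: the Gaussian case.* Let $Z^*=m^{-1/2}\sum_gZ_g^*\sim N(0,\Sigma)$. The average $m^{-1}\sum_g\|Z_g^*\|^2$ has mean $\operatorname{tr}\Sigma$ and variance $O(\lambda N/m)=o(\tau)$. Hence
$$
Q^*/\sqrt{2\tau}=S^*+o_p(1),\qquad S^*=(\|Z^*\|^2-\operatorname{tr}\Sigma)/\sqrt{2\tau}.
$$
Since $\|\Sigma\|^2/\tau\le C\lambda^2/N\to0$, Lyapunov's theorem shows that $S^*$ is asymptotically standard normal.

Let $Z_s^*=sZ^*+\sqrt{1-s^2}Z^{**}$, where $Z^{**}$ is an independent copy of $Z^*$. The Gaussian covariance identity is
$$
\operatorname{cov}\{g_1(Z^*),g_2(Z^*)\}=\int_0^1E\{\nabla g_1(Z^*)^\top\Sigma\nabla g_2(Z_s^*)\}\,ds .
$$
The gradient of $\Psi$ has $\ell_1$ norm at most $At$, and $(\Sigma^3)_{ii}\le C\lambda^2$. Thus, by (A5),
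$$
|\operatorname{cov}\{\varphi(S^*),\Psi(X^*)\}|\le\frac{CAt\,E\|\Sigma Z^*\|_\infty}{\sqrt\tau}\le\frac{CA\lambda\log N}{\sqrt N}\to0 .
$$
This proves (9).

*Step 5: the variance estimate.* We have $E\hat\tau=\tau-O(\lambda N/m)$. By (3), $E(Z_g^\top Z_h)^4\le C\lambda^2N^2$. Terms with disjoint pairs of indices are independent, so $\operatorname{var}(\hat\tau)\le C\lambda^2N^2/m=o(\tau^2)$. Hence $\hat\tau/\tau\to1$ in probability, and Theorem 3 follows. ∎

### A.3 Proof of Theorem 2

Choose $i$ with $|\mu_i|=\|\mu\|_\infty$, and put $x=|\mu_i|/\sqrt m$. The variable $m^{-1/2}\sum_gZ_{gi}$ has variance at most $K^2$. By Lemma 3(d), its mean has modulus at least $\{1-o(1)\}\sqrt m\,d(x\wedge1)$. Passing to subsequences, we consider two cases.

If $x$ is bounded away from zero, then $M\ge c\sqrt m$ with probability tending to one. This suffices because $\log N=o(m)$.

If $x\to0$, then $\alpha_i/\hat s_{gi}\to0$ in probability in all but $o(m)$ blocks. So $m^{-1}\sum_gZ_{gi}^2\to s_K^2$ in probability, and $M^2\ge\{e_K-o_p(1)\}\mu_i^2$. ∎

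### A.4 Proof of Theorem 4

Let $Q^0$ and $\hat\tau^0$ be computed from the $Z_g^0$. Steps 3–5 of Section A.2, with $\Psi\equiv1$, use neither (A4) nor a bound on $\log N$. They show that $Q^0/\sqrt{2\tau}$ is asymptotically standard normal and that $\hat\tau^0/\tau\to1$ in probability. This proves the claim under $H_0$.

By Lemma 1, $\|D_g\|\le L^C\|\mu\|/\sqrt m$. Write
$$
Q=Q^0+\frac2m\sum_gD_g^\top\sum_{h\ne g}Z_h^0+\Big\|\frac1{\sqrt m}\sum_gD_g\Big\|^2-\frac1m\sum_g\|D_g\|^2 .
$$
By independence and (3), the second term is $O_p(L^C\sqrt\lambda\|\mu\|)$. This is $o_p(\sqrt\tau+\|\mu\|^2)$, because $L^C\lambda=o(\sqrt\tau)$. The last term is $o(\|\mu\|^2)$.

For the third term, $m^{-1/2}\sum_g(D_g-ED_g)$ has mean squared norm at most $L^C\|\mu\|^2/m$. By Lemma 3(d), the third term is therefore at least $\{a_K^2-o_p(1)\}\|\mu\|^2$.

The triangle inequality over pairs $(g,h)$ gives
$$
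|\sqrt{\hat\tau}-\sqrt{\hat\tau^0}|=O_p\big(L^C\sqrt{\lambda/m}\,\|\mu\|+L^C\|\mu\|^2/m\big)=o_p(\sqrt\tau+\|\mu\|^2).
$$
Consequently,
$$
Q-z_\gamma\sqrt{2\hat\tau}\ge Q^0-z_\gamma\sqrt{2\tau}+a_K^2\|\mu\|^2-o_p(\sqrt\tau+\|\mu\|^2).
$$
Along subsequences where $\|\mu\|^2/\sqrt\tau$ has a finite or infinite limit, the power is thus at least $\Phi(-z_\gamma+a_K^2\|\mu\|^2/\sqrt{2\tau})-o(1)$. Lemma 3(c) completes the proof. ∎

### A.5 Proof of Theorem 5

We use the mixture method; see Ingster and Suslina (2003). Let $\beta_*$ minimize $E\{(1-\beta^\top f_t)^2/v_t^2\}$, and put $k_t=(1-\beta_*^\top f_t)/v_t$. Unconditionally, $Ek_t^2=\iota$. Choose $\beta_i=-\alpha_i\beta_*$, so that
$$
Y_{it}/v_t=\alpha_ik_t+\xi_{it}.
$$
The law of the path does not depend on the parameters. It therefore suffices to find the limits of the likelihood ratios for almost every path.

Almost surely, $T^{-1}\sum_tk_t^2\to\iota$ and $\max_tk_t^2=o(T)$. Also $T^{-1}\sum_tk_t^2\min(1,|ak_t|)\to0$ whenever $a\to0$. Write $J=E\psi(\xi_{it})^2=E\psi'(\xi_{it})$. The assumption on $\psi$ gives, uniformly in $x$,
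$$
\log h(x)-\log h(x+s)=s\psi(x)+\tfrac12s^2\psi'(x)+O\{s^2\min(1,|s|)\}. \tag{10}
$$

(a) Let $\mathcal L_i$ be the likelihood ratio for the alternative in which $\mu_i=\{(2-\epsilon)\log N\}^{1/2}$ and all other alphas vanish. Here $\alpha_i\to0$. Under this alternative, (10) and Chebyshev's inequality give $\log\mathcal L_i=\{1-\epsilon/2+o_p(1)\}\log N$.

Under the null, the variable $N^{-1}\sum_i\mathcal L_i1\{\mathcal L_i\le N^{1-\epsilon/4}\}$ thus has mean tending to one and variance at most $N^{-\epsilon/4}$. It follows that $E_0|N^{-1}\sum_i\mathcal L_i-1|\to0$. The power averaged over $i$ is then at most $\gamma+o(1)$.

(b) Let $\mu_i=\pm a$ with independent random signs, where $a^2=b\sqrt{2/N}$. Under the null, (10) gives the two likelihood ratios of asset $i$ as
$$
\mathcal L_i^\pm=\exp\{\pm aS_i-a^2H_i/2+o(a^2)\},
$$
where the remainder has a nonrandom bound and
$$
S_i=(T\iota J)^{-1/2}\sum_tk_t\psi(\xi_{it}),\qquad H_i=(T\iota J)^{-1}\sum_tk_t^2\psi'(\xi_{it}).
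$$
The variable $S_i$ is asymptotically standard normal. The variable $H_i$ is bounded and tends to one in probability. Moreover, $S_i$ is uniformly sub-Gaussian, because
$$
1=E\{h(\xi_{it}-s)/h(\xi_{it})\}\ge e^{-Cs^2}Ee^{s\psi(\xi_{it})}.
$$

The variables $R_i=(\mathcal L_i^++\mathcal L_i^-)/2-1$ are i.i.d. and centered. By the above, $R_i/a^2$ is bounded in $L^4$ and converges in law to $(\zeta^2-1)/2$. Hence $NER_i^2\to b^2$, and the log likelihood ratio of the mixture satisfies
$$
\sum_i\log(1+R_i)=\sum_iR_i-\frac12\sum_iR_i^2+o_p(1)\ \xrightarrow{d}\ N(-b^2/2,\ b^2).
$$
By the Neyman–Pearson lemma and Le Cam's third lemma, the average power is at most $\Phi(b-z_\gamma)+o(1)$. ∎
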